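\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\norm}[1]{\|#1\|}

\title{A Short Proof of the Bounds for\\ Approximate Regret-Matching Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterfactual Regret Minimization solves a large game by running many small regret minimizers. When their regrets are too numerous to store, they can be estimated. D'Orazio, Morrill, and Wright bounded the cost of doing so for every $(\Phi,f)$-regret-matching algorithm. This note gives a self-contained proof of their main theorem in two displayed lines. The expected one-round regret is a bounded vector orthogonal to the estimated weights, so the potential can grow only through its curvature and the estimation error. The argument covers arbitrary link functions, finite transformation sets, and Gordon triples, and it gives the best possible coefficient on the error. The polynomial and exponential bounds follow, and are also proved in full.
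\end{abstract}

\section{Introduction}

Counterfactual Regret Minimization (CFR) places a regret minimizer at each decision point of an imperfect-information game~\cite{zinkevich}. In very large games, a function approximator can replace the table of regrets~\cite{waugh,deepcfr}. One then needs to know how its errors affect the regret guarantee.

Waugh et al.~\cite{waugh} answered this for ordinary regret matching by relaxing Blackwell's condition. D'Orazio, Morrill, and Wright~\cite{dmw} extended the answer to the $(\Phi,f)$-regret-matching algorithms of Greenwald, Li, and Marks~\cite{glm}, and restated it with Bowling for signed rewards~\cite{dmwb}. Their main result is an approximate Blackwell condition together with the potential bound it implies (Theorems~\ref{thm:blackwell} and~\ref{thm:potential} below). Morrill et al.~\cite{efr} later obtained simpler bounds from regret matching with predictions, at the price of an extra assumption. The prediction analysis of D'Orazio and Huang~\cite{dh} likewise needs a convex, smooth potential and bounds the regret by different quantities. Neither gives Theorem~\ref{thm:potential} in its full generality.\footnote{The theses \cite{morrill,dorazio} also study approximate regret matching. I have not compared their proofs with the one given here.}

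The proof in~\cite{dmw} estimates a weighted sum of differences of action distributions. It takes nine steps, passes through a normalized operator, and treats zero weights separately. It is then repeated for rescaled links and combined with a cited theorem of Gordon~\cite{gordon}. The proof here leaves the space of action distributions at once. It writes the algorithm as one homogeneous equation and pairs that equation with the reward. This says that the estimated weights $\tilde Y$ are orthogonal to the expected regret vector $v$, and so the true weights $Y$ satisfy
\[
  Y\cdot v=(Y-\tilde Y)\cdot v\le \norm{v}_\infty\norm{Y-\tilde Y}_1 .
\]
A telescoping sum finishes the proof. There is no normalization, case distinction, rescaling corollary, or appeal to Gordon's theorem.

The contribution is this shorter route, and its ingredients are known. The orthogonality is the Regret Matching Theorem of~\cite{glm}, which descends from~\cite{blackwell,hart}; it is applied at a perturbed point in~\cite{dh} as well. Subtracting $\tilde Y$ is the idea of the original proof~\cite{dmw}. Telescoping a potential is the method of~\cite{cbl,gordon}. Every step is proved below.

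\section{Preliminaries}

An online decision problem has a finite action set $A$ and a set of rewards $\mathcal R\subseteq[0,U]$. Let $\Pi$ be the set of functions $r:A\to\mathcal R$, viewed as vectors, and let $\Delta(A)$ be the set of distributions on $A$.

In round $t$, the agent's policy $q_t\in\Delta(A)$ and the reward function $r_t\in\Pi$ are fixed first. Both may be random and may depend on the past. An action $a_t\sim q_t$ is then drawn, and $r_t$ is revealed. Write $\E_t$ for expectation conditional on everything that precedes this draw. All functions are assumed measurable.

\subsection{Action Transformations}

Fix a finite nonempty set $\Phi$ of maps $\phi:A\to\Delta(A)$. Each acts on policies by $[\phi](q)=\sum_a q(a)\phi(a)$. Let $\delta_a$ be the point mass at $a$. The constant maps $a\mapsto\delta_b$ form the set $\Phi_{EXT}$, which measures external regret. Other choices of $\Phi$ measure internal and swap regret.

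\subsection{Regret}

The one-round and cumulative regret vectors in $\reals^\Phi$ are given by
\[
  \rho^\phi(a,r)=r\cdot\phi(a)-r(a),\qquad R_t=\sum_{k=1}^t\rho(a_k,r_k),\qquad R_0=0 .
\]
The quantity to be bounded is $\E[\frac1t\max_\phi R_t^\phi]$. Each $\rho^\phi(a,r)$ is a difference of two numbers in $[0,U]$, so
\begin{equation}\label{eq:range}
  \norm{\rho(a,r)}_\infty\le U .
\end{equation}
The range of the rewards is used only through \eqref{eq:range}. For rewards in $[-U,U]$, replace $U$ by $2U$ throughout.

\section{Approximate Regret-Matching}

A link function is any map $f:\reals^\Phi\to\reals^\Phi_+$. Before choosing $q_t$, the agent has an arbitrary estimate $\tilde R_{t-1}$ of $R_{t-1}$. The true and estimated weights are $Y_t=f(R_{t-1})$ and $\tilde Y_t=f(\tilde R_{t-1})$. An \emph{approximate $(\Phi,f)$-regret-matching} algorithm chooses $q_t$ so that
\begin{equation}\label{eq:balance}
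  \sum_{\phi\in\Phi}\tilde Y_t^\phi\,\bigl([\phi](q_t)-q_t\bigr)=0 .
\end{equation}
If $\tilde Y_t\ne0$, this is the rule of~\cite{dmw}: $q_t$ is a fixed point of $\sum_\phi\tilde Y_t^\phi[\phi]/\sum_\phi\tilde Y_t^\phi$. Such a point exists because a finite Markov chain has a stationary distribution. If $\tilde Y_t=0$, every policy is allowed.\footnote{This is the convention used in the proof in~\cite{dmw}. The definition printed there also allows arbitrary play when $\tilde R_{t-1}$ has a negative entry, which would make Theorem~\ref{thm:blackwell} false; see Appendix~\ref{app:example}.} Since \eqref{eq:balance} is homogeneous, an algorithm for $f$ is also an algorithm for every link $g$ such that $g(x)$ is always a nonnegative multiple of $f(x)$.

\begin{definition}[\cite{dmw}]
The $(\Phi,f,\epsilon)$-Blackwell condition holds in round $t$ if $Y_t\cdot\E_{a\sim q_t}[\rho(a,r)]\le\epsilon$ for every $r\in\Pi$.
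\end{definition}

\begin{theorem}\label{thm:blackwell}
In every round $t$, an approximate $(\Phi,f)$-regret-matching algorithm satisfies the $(\Phi,f,\epsilon)$-Blackwell condition with $\epsilon=U\norm{Y_t-\tilde Y_t}_1$.
\end{theorem}

The proofs are in Appendix~\ref{app:proofs}. Theorem~\ref{thm:blackwell} controls the linear term in the growth of a potential, in the following sense.

\begin{definition}[\cite{glm}]
Functions $G,\gamma:\reals^\Phi\to\reals$ and $g:\reals^\Phi\to\reals^\Phi$ form a Gordon triple $\langle G,g,\gamma\rangle$ if, for all $x$ and $y$,
\begin{equation}\label{eq:triple}
  G(x+y)\le G(x)+g(x)\cdot y+\gamma(y).
\end{equation}
\end{definition}

Denote the cumulative error in the outputs of $g$ by
\[
  \err_t(g)=\sum_{k=1}^t\norm{g(R_{k-1})-g(\tilde R_{k-1})}_1 .
\]

\begin{theorem}\label{thm:potential}
Let $\langle G,g,\gamma\rangle$ be a Gordon triple, and let $\Gamma=\sup_{a\in A,\,r\in\Pi}\gamma(\rho(a,r))$. For every approximate $(\Phi,g)$-regret-matching algorithm and every $t\ge0$,
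\[
  \E[G(R_t)]\le G(0)+t\,\Gamma+U\,\E[\err_t(g)] .
\]
\end{theorem}

The theorems are numbered as in~\cite{dmw}, and differ from the statements there in two ways. First, the error has coefficient $U$ in place of $2U$. The same constant results from centering the rewards in the bounds of~\cite{dmwb}, and it cannot be lowered. Second, \cite{dmw} prints the random variable $\err_t(g)$ without an expectation. Read as an almost sure inequality, that statement is false. Theorem~\ref{thm:potential} implies it whenever the errors are deterministic or are replaced by deterministic upper bounds, which is the case covered by Gordon's theorem. One example, in Appendix~\ref{app:example}, shows both that $U$ is optimal and that the expectation is needed.

\section{Bounds}

In this section $t\ge1$. Let $x^+$ be the coordinatewise positive part of $x$, and let $\mu(\Phi)=\max_a|\{\phi\in\Phi:\phi(a)\ne\delta_a\}|$ be the maximal activation~\cite{glm}.

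\subsection{Polynomial Link}

Take $f(x)_i=(x_i^+)^{p-1}$. Ordinary regret matching~\cite{hart} is the case $p=2$.

\begin{theorem}\label{thm:large}
Let $p>2$ and $g(x)=2f(x)/\norm{x^+}_p^{p-2}$, with $g(x)=0$ if $x^+=0$. Every approximate $(\Phi,f)$-regret-matching algorithm satisfies
\[
  \E\Bigl[\frac1t\max_{\phi}R_t^\phi\Bigr]\le
  \frac1t\sqrt{t(p-1)U^2\mu(\Phi)^{2/p}+U\,\E[\err_t(g)]} .
\]
\end{theorem}

\begin{theorem}\label{thm:small}
Let $1<p\le2$ and $g=pf$. Every approximate $(\Phi,f)$-regret-matching algorithm satisfies
\[
  \E\Bigl[\frac1t\max_{\phi}R_t^\phi\Bigr]\le
  \frac1t\Bigl(tU^p\mu(\Phi)+U\,\E[\err_t(g)]\Bigr)^{1/p} .
\]
\end{theorem}

\subsection{Exponential Link}

Take $f(x)_i=e^{\eta x_i}$ with $\eta>0$. For $\Phi_{EXT}$ and exact estimates, the algorithm is Hedge~\cite{hedge}.

\begin{theorem}\label{thm:exp}
Let $g(x)=f(x)/\norm{f(x)}_1$. Every approximate $(\Phi,f)$-regret-matching algorithm satisfies
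\[
  \E\Bigl[\frac1t\max_{\phi}R_t^\phi\Bigr]\le
  \frac1t\Bigl(\frac{\ln|\Phi|}{\eta}+U\,\E[\err_t(g)]\Bigr)+\frac{\eta U^2}{2} .
\]
\end{theorem}

\appendix

\section{Existing Results}

Theorems~\ref{thm:blackwell} and~\ref{thm:potential} use nothing from this section. The other three theorems need the following triples from~\cite{glm}, which~\cite{dmw} cites without proof. The second-derivative calculations are the standard ones~\cite{cbl}.

\begin{lemma}\label{lem:triples}
With $g$ as in the indicated theorem, each row gives a Gordon triple.\footnote{In the second row, \cite{dmw} prints $\gamma(y)=(p-1)\norm{y}_p^p$, which fails at $x=0$ when $p<2$. The bound stated there agrees with the value used here.}
\[
\begin{array}{lll}
\text{Theorem~\ref{thm:large}:} & G(x)=\norm{x^+}_p^2, & \gamma(y)=(p-1)\norm{y}_p^2;\\[3pt]
\text{Theorem~\ref{thm:small}:} & G(x)=\norm{x^+}_p^p, & \gamma(y)=\norm{y}_p^p;\\[3pt]
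\text{Theorem~\ref{thm:exp}:} & G(x)=\frac1\eta\ln\sum_i e^{\eta x_i}, & \gamma(y)=\frac\eta2\norm{y}_\infty^2 .
\end{array}
\]
\end{lemma}

\begin{proof}
Put $z=x+sy$ for $s\in[0,1]$, and let primes denote derivatives in $s$.

\emph{First row.} For $\delta>0$, the function $S=\delta+\sum_i(z_i^+)^p$ is positive and $C^2$. Let $h=S^{2/p}$. Concavity of $u\mapsto u^{2/p}$, followed by H\"older's inequality with exponents $p/(p-2)$ and $p/2$, gives
\[
  h''\le\tfrac2pS^{2/p-1}S''
  =2(p-1)S^{2/p-1}\sum_i(z_i^+)^{p-2}y_i^2
  \le2(p-1)\norm{y}_p^2 .
\]
Thus $h(1)\le h(0)+h'(0)+\gamma(y)$. Let $\delta\to0$. Then $h'(0)=2(\delta+\norm{x^+}_p^p)^{2/p-1}f(x)\cdot y$ tends to $g(x)\cdot y$, also when $x^+=0$, and \eqref{eq:triple} follows.

\emph{Second row.} Since $0<p-1\le1$, we have $|(u^+)^{p-1}-(w^+)^{p-1}|\le|u-w|^{p-1}$ for all real $u,w$. Hence $h=G(z)$ satisfies $h'(s)\le g(x)\cdot y+ps^{p-1}\norm{y}_p^p$. Integrate over $[0,1]$.

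\emph{Third row.} Let $S=\sum_ie^{\eta z_i}$ and $h=\frac1\eta\ln S$. Then $h'(0)=g(x)\cdot y$ and $h''\le S''/(\eta S)\le\eta\norm{y}_\infty^2$. Taylor's theorem gives \eqref{eq:triple}.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:blackwell}]
Fix $r\in\Pi$ and let $v=\E_{a\sim q_t}[\rho(a,r)]$, so that $v^\phi=r\cdot([\phi](q_t)-q_t)$. The inner product of \eqref{eq:balance} with $r$ reads $\tilde Y_t\cdot v=0$. By \eqref{eq:range},
\[
  Y_t\cdot v=(Y_t-\tilde Y_t)\cdot v\le U\norm{Y_t-\tilde Y_t}_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:potential}]
Take $x=R_{k-1}$ and $y=\rho(a_k,r_k)$ in \eqref{eq:triple}, and average over $a_k\sim q_k$. Theorem~\ref{thm:blackwell} with link $g$ bounds the linear term, so
\begin{equation}\label{eq:step}
  \E_k[G(R_k)]\le G(R_{k-1})+\Gamma+U\norm{g(R_{k-1})-g(\tilde R_{k-1})}_1 .
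\end{equation}
Take expectations and sum over $k=1,\dots,t$.\footnote{If $G$ is bounded on bounded sets, as every convex $G$ is, then each $G(R_k)$ is bounded. For arbitrary $G$, the theorem holds whenever its left side is defined. Indeed, we may assume that the right side is finite and the left side exceeds $-\infty$. Then \eqref{eq:step} for $k=t,\dots,1$ shows in turn that each $G(R_{k-1})$ has an integrable negative part, so all the expectations exist and the inequalities can be chained.}
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:large}, \ref{thm:small}, and~\ref{thm:exp}]
In each case $g(x)$ is a nonnegative multiple of $f(x)$, so Theorem~\ref{thm:potential} applies with the triple of Lemma~\ref{lem:triples}. At most $\mu(\Phi)$ entries of $\rho(a,r)$ are nonzero, so \eqref{eq:range} gives $\norm{\rho(a,r)}_p^p\le U^p\mu(\Phi)$. We therefore have
\[
\begin{array}{llll}
\text{Theorem~\ref{thm:large}:} & G(0)=0, & \Gamma\le(p-1)U^2\mu(\Phi)^{2/p}, & \max_ix_i\le G(x)^{1/2};\\[3pt]
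\text{Theorem~\ref{thm:small}:} & G(0)=0, & \Gamma\le U^p\mu(\Phi), & \max_ix_i\le G(x)^{1/p};\\[3pt]
\text{Theorem~\ref{thm:exp}:} & G(0)=\frac1\eta\ln|\Phi|, & \Gamma\le\frac\eta2U^2, & \max_ix_i\le G(x).
\end{array}
\]
Take expectations of the last inequality at $x=R_t$, using Jensen's inequality for the two roots. Insert the bound of Theorem~\ref{thm:potential} and divide by $t$.
\end{proof}

\section{Sharpness}\label{app:example}

Let $A=\{1,2\}$, $\mathcal R=\{0,1\}$, $U=1$, and $\Phi=\Phi_{EXT}$. Use the triple $G(x)=\norm{x^+}_2^2$, $g(x)=2x^+$, $\gamma(y)=\norm{y}_2^2$, for which $\Gamma=1$. Let $r_k=(1,0)$ in every round. Action~1 then adds $(0,-1)$ to the regret vector, and action~2 adds $(1,0)$.

\paragraph{The coefficient $U$ is optimal.}
If every estimate is $0$, the agent may always play action~2. Then $R_t=(t,0)$ and $\err_t(g)=t(t-1)$, so $G(R_t)=t^2=t\Gamma+U\err_t(g)$. Theorems~\ref{thm:blackwell} and~\ref{thm:potential} hold with equality for every $t$.

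\paragraph{The error term needs an expectation.}
Now let $\tilde R_0=0$ and let $q_1$ be uniform. If $a_1=2$, continue as above. If $a_1=1$, use exact estimates from then on. Then $\E[G(R_t)]\ge t^2/2$, while $G(0)+t\Gamma+2U\err_t(g)=t$ with probability at least $1/2$. The inequality with the realized error therefore fails for $t\ge3$.

\paragraph{Negative estimates cannot permit arbitrary play.}
With exact estimates, playing action~2 and then action~1 gives $R_2=(1,-1)$. If action~2 were allowed next, we would have $Y_3\cdot\rho(2,r_3)=2>0$, although the estimation error is zero.

\end{document}
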